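# Center exchanges and global optimality in RKHS model reduction: a smoothness threshold for Matérn kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study norm-optimal model order reduction (MOR) with free kernel centers in reproducing kernel Hilbert spaces (RKHSs). We ask when a reduced model that cannot be improved by replacing $K$ of its centers is nearly optimal among all models of the same order. For the Matérn kernel of smoothness $\nu$ on $\mathbb R^d$, the answer is governed by
$$\nu_d=\tfrac12\Big(\sqrt{(d-1)^2+1}+2-d\Big).$$
If $\nu<\nu_d$, a number $K$ that is polynomial in $1/\varepsilon$, and independent of the model and its order, guarantees the factor $1+\varepsilon$. No additional centers, separation assumptions or sign conditions are needed. The condition $\nu<\nu_d$ is also necessary if $d\ge3$, and if $d=2$ except possibly for $1<\nu\le3/2$. As a consequence, MOR for the Laplace kernel in fixed dimension has a polynomial-time approximation scheme that keeps the prescribed order. For the Hardy space and the Gaussian kernel, we show that bounded exchanges give no guarantee, even with arbitrarily many surplus centers.

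**Keywords.** reproducing kernel Hilbert spaces, model order reduction, Matérn kernels, local search, approximation schemes

## 1 Introduction

Model order reduction (MOR) replaces a full-order model (FOM) by a reduced-order model (ROM) of the same structure and of prescribed size. For linear systems, $H_2$-optimal ROMs satisfy the interpolation conditions of Meier and Luenberger [15]. The iterative rational Krylov algorithm [13] and Newton-type alternatives [1] search for ROMs that meet them.

Dózsa, Angino, Krause and Voigt [8] carry this program over to RKHSs, where models are finite linear combinations of kernel slices. Their optimality conditions require a differentiable kernel. Other kernels are treated by a generalized Malmquist–Takenaka (GMT) transformation to a companion space such as $H_2(\mathbb D)$. As they point out, the conditions are only necessary, so they do not bound the distance of a computed ROM from the optimum.

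Existing guarantees address different questions. Results on free centers [7] and on greedy kernel methods [2, 19] give convergence rates on classes of functions. They do not compare a ROM with the best ROM of the given FOM. For arbitrary dictionaries, such a comparison is computationally hard [10]. Das and Kempe [6] obtain it for selection from a finite set under structural assumptions, for example banded covariance matrices or exponential covariances on the line.

In this study, we look for a *sufficient* condition of near-optimality. The candidate is that no replacement of a bounded number of centers reduces the error. For $k$-means clustering in fixed dimension, this condition is sufficient by theorems of Cohen-Addad, Klein and Mathieu [5] and of Friggstad, Rezapour and Salavatipour [12]. We borrow from them the use of separators, and the idea of pairing the centers on which two solutions nearly agree.

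Kernel models add a difficulty that clustering does not have, because centers can cooperate. For $\nu<1$, moving a Matérn center with coefficient $a$ by a distance $\varrho$ creates a dipole of moment $a\varrho$, at a squared norm of order $a^2\varrho^{2\nu}$. If $\nu>1/2$, many small moves are cheaper than a few large ones. Many centers on a hypersurface may then achieve together what no bounded number of them can. We determine when this happens.

The main contributions are as follows.1.  **A sufficient condition for near-optimality.** For Matérn kernels with $\nu<\nu_d$, the best gain from replacing $K$ centers controls the distance from the global optimum of the same order (Theorem 4.1).
2.  **Sharpness of the threshold.** For $d\ge3$, no such result holds when $\nu\ge\nu_d$. The same is true for $d=2$, except that $1<\nu\le3/2$ is left undecided (Theorem 5.1). Thus the Laplace kernel is the smoothest Matérn kernel for which the certificate works in every dimension.
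3.  **Failure for analytic kernels.** In $H_2(\mathbb D)$ and for the Gaussian kernel, a ROM of any order $r>K$ can resist all replacements of $K$ centers and still be arbitrarily worse than a ROM of order $K+1$ (Theorem 5.3).
4.  **An approximation scheme.** For the Laplace kernel and fixed $d$ and $\varepsilon$, a ROM of the prescribed order with at most $1+\varepsilon$ times the optimal error can be computed in polynomial time (Theorem 6.2).

Section 2 states the problem, and Section 3 collects known tools. Section 4 proves the sufficient condition, and Section 5 establishes its limits. Section 6 contains the algorithm, and Section 7 concludes. A separator argument is deferred to the appendix.

## 2 Problem statement

Let $\mathcal H$ be an RKHS with kernel $\xi$ and kernel slices $\xi_x=\xi(\cdot,x)$. For a finite set $\Lambda$ of centers, let $V_\Lambda=\operatorname{span}\{\xi_x:x\in\Lambda\}$. We write $P_\Lambda$ for the orthogonal projector onto $V_\Lambda$, and $Q_\Lambda$ for the complementary projector. The range of $Q_\Lambda$ consists of the functions that vanish on $\Lambda$.

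**Definition 2.1 (Error, optimal error).** For $G\in\mathcal H$ and $r\ge1$, put
$$E(\Lambda)=\|Q_\Lambda G\|^2,\qquad E_r^{\rm opt}=\inf_{|\Lambda|\le r}E(\Lambda).$$

**Definition 2.2 (Exchange, exchange gain).** Let $|\Lambda|=r$. A *$K$-exchange* of $\Lambda$ is a set $\Lambda'$ with $|\Lambda'|\le r$ and $|\Lambda'\setminus\Lambda|\le K$. The *exchange gain* is
$$\Delta_K(\Lambda)=E(\Lambda)-\inf_{\Lambda'}E(\Lambda'),$$
where $\Lambda'$ ranges over all $K$-exchanges. We call $\Lambda$ *$K$-exchange optimal* if $\Delta_K(\Lambda)=0$.

**Problem statement 2.3 (Certification by exchanges).** We say that *exchanges certify optimality* in $\mathcal H$ if for every $\varepsilon>0$ there is a $K$ with the following property. For all $G\in\mathcal H$ and all $r$, every $K$-exchange optimal set $\Lambda$ of $r$ centers satisfies $E(\Lambda)\le(1+\varepsilon)E_r^{\rm opt}$. The problem is to decide for which kernels this holds.

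**Remark 2.4.**

(a) An exchange re-optimizes all linear coefficients. The ROM $P_\Lambda G$ is the GMT partial sum of [8].

(b) Adding points of $\Lambda$ to an exchange cannot increase its error. We may therefore assume $|\Lambda'|=r$ and $|\Lambda\setminus\Lambda'|\le K$ whenever this is convenient.

(c) Suppose that $x\mapsto\xi_x$ is differentiable on an open domain. Then a $1$-exchange optimal ROM with nonzero coefficients satisfies the Hermite conditions of [8], since each center may be moved on its own.

## 3 Preliminaries

### 3.1 Matérn RKHSs

Let $\nu>0$ and $s=\nu+d/2$. The Matérn kernel is $\xi(x,y)=\phi(x-y)$, where $\phi(0)=1$ and $\hat\phi(\omega)$ is a multiple of $(1+|\omega|^2)^{-s}$. Its RKHS is the real Sobolev space $H^s(\mathbb R^d)$, and $\|u\|^2$ is a multiple of $\int(1+|\omega|^2)^s|\hat u|^2$.

The value $\nu=1/2$ gives the Laplace kernel $e^{-|x-y|}$. The map $x\mapsto\xi_x$ is continuously differentiable if $\nu>1$. For $\nu<1$, we use the standard estimates
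$$\|\xi_x-\xi_y\|\le C\min(1,|x-y|)^\nu,\qquad |\partial^\alpha\phi(z)|\le C_\alpha|z|^{2\nu-|\alpha|}\quad(\alpha\ne0). \tag{3.1}$$
Unless stated otherwise, constants $C$ depend only on $d$ and $\nu$.

The number $\nu_d$ is the positive solution of
$$(2\nu-1)(d-1)=2\nu(1-\nu). \tag{3.2}$$
Hence $\nu_1=1$, $\nu_2=1/\sqrt2$ and $\nu_3=(\sqrt5-1)/2$, and $\nu_d$ decreases strictly to $1/2$.

### 3.2 Tools from the theory of function spaces

We write $|u|_U$ for the Sobolev–Slobodeckij seminorm of order $s$ on $U$. If the sets $U_i$ have bounded overlap, then $\sum_i|u|_{U_i}^2\le C\|u\|^2$.

**Lemma 3.1 (Bramble–Hilbert lemma [9]).** *Let $B$ be a fixed ball or cube, $\sigma>0$ and $1<p<\infty$. For each $u\in W^{\sigma,p}(B)$ there is a polynomial $P$ of degree less than $\sigma$ with $\|u-P\|_{W^{\sigma,p}(B)}\le C_{B,\sigma,p}|u|_{W^{\sigma,p}(B)}$.*

Fix a finite set $S_0$ in the interior of $B$ that is unisolvent for polynomials of degree less than $s$. The lemma and the Sobolev embedding give
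$$\|u\|_{H^s(B)}\le C\big(|u|_B+\max\nolimits_{S_0}|u|\big). \tag{3.3}$$

**Lemma 3.2 (Smooth molecules [11, Theorem 3.5 and Section 12]).** *Let $B(x_i,h_i)$ be finitely many disjoint balls with $h_i\le1$. Suppose that*
$$|\partial^\alpha m_i(z)|\le t_i\,h_i^{\nu-|\alpha|}\big(1+|z-x_i|/h_i\big)^{-d-1}\qquad(|\alpha|\le s+1).$$
*Then $\|\sum_im_i\|^2\le C\sum_it_i^2$.*

To match the formulation in [11], choose a dyadic cube of comparable size in each ball.

Fix $\psi\in C_c^\infty(B(0,1))$ with $\psi=1$ on $\overline B(0,1/2)$, and put $\psi_{x,h}=\psi((\cdot-x)/h)$. Under the assumptions on the balls in Lemma 3.2, duality gives
$$\|\psi_{x_i,h_i}\|\le Ch_i^{-\nu},\qquad \sum_ih_i^{2\nu}\langle F,\psi_{x_i,h_i}\rangle^2\le C\|F\|^2\quad(F\in\mathcal H). \tag{3.4}$$

**Theorem 3.3 (Bourdaud–Meyer [4], Oswald [17]).** *Let $1<p<\infty$ and $0<\sigma<1+1/p$. Then $\||u|\|_{B^\sigma_{p,p}(\mathbb R^d)}\le C_{\sigma,p}\|u\|_{B^\sigma_{p,p}(\mathbb R^d)}$ for real-valued $u$.*

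We also use an elementary *overlap bound*. If closed balls $\overline B(x_i,\rho_i)$ satisfy $|x_i-x_j|\ge\max(\rho_i,\rho_j)>0$ for $i\ne j$, then no point lies in more than $C$ of them. Indeed, a common point of two such balls sees their centers at an angle of at least $60^\circ$. In particular, a point of a finite set is a nearest neighbor of at most $C$ others.

## 4 Sufficient conditions of norm optimality in RKHS model reduction

Throughout this section, $\mathcal H$ is a Matérn RKHS with $0<\nu<\nu_d$. In particular, $\nu<1$.

**Theorem 4.1 (Exchanges certify optimality below the threshold).** *Let $d\ge1$ and $0<\nu<\nu_d$. For every $\varepsilon\in(0,1)$ there is a $K\le C\varepsilon^{-C}$ such that*
$$E(\Lambda)\le(1+\varepsilon)E_r^{\rm opt}+4r\,\Delta_K(\Lambda) \tag{4.1}$$
*for every $G\in\mathcal H$, every $r\ge1$, and every set $\Lambda\subset\mathbb R^d$ of $r$ centers.*

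The proof compares $\Lambda$ with an arbitrary competitor. We first move most centers of the competitor onto centers of $\Lambda$. We then cut the remaining difference into small exchanges. Both steps need auxiliary centers, which we pay for by deleting cheap centers of $\Lambda$.

### 4.1 Functions with prescribed zeros

By (3.2), the assumption $\nu<\nu_d$ allows us to fix $p\in[2,\infty)$, with conjugate exponent $p'$, such that
$$p(1-\nu)>d-1,\qquad \beta:=\frac{p'}{2\nu}-1>0. \tag{4.2}$$
Increasing $p$ slightly if necessary, we assume $\sigma:=\nu+d/p\ne1$.

**Lemma 4.2 (Hardy inequality for arbitrary zeros).** *Let $B_x=B(x,h_x)$, $x\in X$, be finitely many disjoint balls. If $u\in\mathcal H$ vanishes on $X$, then*
$$\sum_{x\in X}\Big(h_x^{-\nu}\sup_{B_x}|u|\Big)^p\le C\|u\|^p.$$

*Proof.* The first condition in (4.2) says that $\sigma<1+1/p$. Since $H^s\subset B^\sigma_{p,p}=W^{\sigma,p}$, Theorem 3.3 shows that $v=|u|$ satisfies $\|v\|_{W^{\sigma,p}}\le C\|u\|$.

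By Lemma 3.1, the Sobolev embedding and scaling, $v$ differs on $B_x$ from an affine function by at most $Ch_x^\nu|v|_{W^{\sigma,p}(B_x)}$. Since $v\ge0$ and $v(x)=0$, for $|z|<h_x$ we obtain
$$v(x+z)\le v(x+z)+v(x-z)-2v(x)\le Ch_x^\nu|v|_{W^{\sigma,p}(B_x)}.$$
Now sum the $p$th powers over the disjoint balls. ∎

We localize this inequality by a covering argument that goes back to Rozenblum [18].

**Lemma 4.3 (Localization).** *Let $X$ be finite, $0<h_x\le\frac12\operatorname{dist}(x,X\setminus\{x\})$, and $B_x=B(x,h_x)$. Let $0\le\theta_x<1$ and $M=\sum_{x\in X}\theta_x^{p'}$. There is a set $S$ with $|S|\le CM$ and the following property. If $u\in\mathcal H$ vanishes on $X$, $A\ge0$, and $|u(z)|\le A\operatorname{dist}(z,X)^\nu$ for $z\in S$, then*
$$\sum_{x\in X}\theta_xh_x^{-\nu}\sup_{B_x}|u|\le C\sqrt M\,\|u\|+CMA.$$

*Proof.* If $M<1$, take $S=\emptyset$ and use Hölder's inequality, Lemma 4.2 and $p'\le2$.

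Let $M\ge1$, and give $x$ the mass $\theta_x^{p'}$. Around each $x\in X$, take the smallest closed ball of mass at least $1$. Its interior has mass less than $1$. Go through these balls in order of decreasing radius, and keep a ball if its center is not in the interior of a ball already kept.

The interiors $U_i$ of the kept balls cover $X$. By the overlap bound, these balls have bounded overlap, and so there are at most $CM$ of them. Let $\rho_i$ be the radius of $U_i$. Since $\overline U_i$ contains at least two points of $X$, we have $h_x\le\rho_i$ for $x\in X\cap U_i$.

Let $S_i\subset U_i$ be a scaled copy of $S_0$, and put $S=\bigcup_iS_i$. Scale $U_i$ to the unit ball, extend $u|_{U_i}$ boundedly to $\mathbb R^d$, and apply (3.3) and Lemma 4.2. This gives
$$\Big(\sum_{x\in X\cap U_i}\big(h_x^{-\nu}\sup_{B_x\cap U_i}|u|\big)^p\Big)^{1/p}\le C\big(|u|_{U_i}+\rho_i^{-\nu}\max_{S_i}|u|\big)\le C(|u|_{U_i}+A).$$
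The set $B_x\cap U_i$ contains a ball of radius $h_x/2$. Lemma 3.1 and the equivalence of norms on polynomials therefore give
$$\sup_{B_x}|u|\le C\sup_{B_x\cap U_i}|u|+Ch_x^\nu|u|_{B_x}.$$
By Hölder's inequality in each $U_i$, the sum to be estimated is at most
$$C\sum_i(|u|_{U_i}+A)+C\sum_x\theta_x|u|_{B_x}.$$
The Cauchy–Schwarz inequality and $\sum_x\theta_x^2\le M$ finish the proof. ∎

### 4.2 Deleting and mixing centers

Let $|\Lambda|=r\ge2$ and $P_\Lambda G=\sum_{x\in\Lambda}a_x\xi_x$. From now on,
$$h_x=\tfrac12\min\big(1,\operatorname{dist}(x,\Lambda\setminus\{x\})\big),\qquad B_x=B(x,h_x),\qquad c_x=a_x^2h_x^{2\nu}.$$
We call $c_x$ the *cost* of the center $x$.

**Lemma 4.4 (Deletion).** *There is an integer $C_0\ge1$ with the following property. If at least $C_0k$ centers have $c_x\le\gamma$, then some $\Lambda_1\subset\Lambda$ with $r-k$ elements satisfies $E(\Lambda_1)\le E(\Lambda)+Ck\gamma$.*

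*Proof.* Fix a nearest neighbor $x'\in\Lambda$ of each $x\in\Lambda$. Choose $C_1$ such that $4\|\xi_x-\xi_{x'}\|^2\le C_1h_x^{2\nu}$, using (3.1). We delete centers one at a time, each time increasing $E$ by at most $C_1\gamma$.

Suppose that fewer than $k$ centers have been deleted, and let $a_x'$ be the current optimal coefficients. By Pythagoras' theorem and (3.4),
$$\sum_x(a_x-a'_x)^2h_x^{2\nu}\le CC_1k\gamma.$$
Hence at most $CC_1k$ of these terms exceed $\gamma$. Moreover, at most $Ck$ centers have been deleted or have lost their neighbor.

If $C_0$ is large, there is consequently a remaining center $x$, with $x'$ also remaining, such that $(a_x')^2h_x^{2\nu}\le4\gamma$. Replace $a'_x\xi_x$ by $a'_x\xi_{x'}$. This change is orthogonal to the current residual and has squared norm at most $C_1\gamma$. ∎

The next lemma moves a fraction $1/L$ of the way from one set to another. Its losses in the number of centers depend only on the symmetric difference of the sets.

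**Lemma 4.5 (Mixing).** *For every $\delta\in(0,1)$ there is a positive integer $q\le C\delta^{-C}$ with the following property. Let $\Lambda_1,\Lambda'$ be finite sets with errors $E_1,E'$, let $N=|\Lambda_1\triangle\Lambda'|$, and let $L\ge1$ be an integer. Then there is a set $\Lambda_2$ with*
$$|\Lambda_2\setminus\Lambda_1|\le q+\frac{CN}L,\qquad |\Lambda_2|\le|\Lambda_1|+\frac{|\Lambda'|-|\Lambda_1|+\delta N}{L}+2q,$$
$$E(\Lambda_2)\le E_1+\frac1L\Big(E'-E_1+2\big(\delta+\tfrac1L\big)(E_1+E')\Big).$$

*Proof.* See Appendix A. ∎

### 4.3 Aligning a competitor

Put $E=E(\Lambda)$ and $R=Q_\Lambda G$. Suppose that $E>0$ and that $\Delta_1(\Lambda)\le\Delta\le E/r$ for some number $\Delta$. Fix an integer $K_0$ with $2C_0\le K_0\le r$, and define
$$\gamma=\max\{E/r,\ \text{the }K_0\text{th smallest cost}\},\qquad \Gamma=E/\gamma\le r.$$
At least $K_0$ centers have $c_x\le\gamma$, and at most $K_0+\Gamma$ centers have $c_x<\gamma$. The constants below do not depend on $K_0$.

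**Lemma 4.6 (Alignment).** *Let $|\Lambda^*|\le r$ and $E^*:=E(\Lambda^*)\le E$. For every $0<\eta\le4^{-2\nu}$ there is a set $\Lambda'$ with*
$$|\Lambda'|\le r+C\eta^\beta\Gamma,\qquad|\Lambda'\triangle\Lambda|\le C\Big(K_0+\frac\Gamma\eta\Big),\qquad E(\Lambda')\le E^*+2r\Delta+C\eta^{\beta/2}E.$$

*Proof.* **Step 1: the residual.** We claim that
$$|R(z)|\le C\sqrt\gamma\,|z-x|^\nu\qquad(z\in\mathbb R^d,\ x\in\Lambda). \tag{4.3}$$
Apply Lemma 4.4 with $k=2$, and let $R_1=Q_{\Lambda_1}G$. Then $\|R_1-R\|^2\le C\gamma$. Put $f=\xi_z-\xi_x$. Since $\Lambda_1\cup\{x,z\}$ is a $1$-exchange of $\Lambda$, we have $\langle R_1,f\rangle^2\le(C\gamma+\Delta)\|f\|^2$. Now (4.3) follows from $R(z)=\langle R,f\rangle$, from $\Delta\le\gamma$, and from (3.1).

**Step 2: pairing.** Let $G^*=P_{\Lambda^*}G$ and $D=G^*-P_\Lambda G$, so that $\|D\|^2\le4E$. For $x\in\Lambda$, put
$$\varrho_x=\min(h_x,\operatorname{dist}(x,\Lambda^*)),\qquad e_x=a_x^2\varrho_x^{2\nu}.$$
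If $\varrho_x>0$, then $\langle D,\psi_{x,\varrho_x}\rangle=-a_x$. Thus (3.4) gives
$$\sum_{x\in\Lambda}e_x\le CE. \tag{4.4}$$
Let $X$ be the set of those $x\in\Lambda$ that satisfy the following three conditions:

1. $c_x\ge\gamma$ and $e_x\le\eta\gamma$.
2. $B_x$ contains exactly one point $y_x$ of $\Lambda^*$.
3. The coefficient $b_x$ of $\xi_{y_x}$ in $G^*$ satisfies $|b_x-a_x|\le|a_x|/2$.

By (4.4), the number $N_1$ of centers that violate condition 1 is at most $K_0+C\Gamma/\eta$. Every other center has $\varrho_x\le h_x/4$, so its ball meets $\Lambda^*$. Since $|\Lambda^*|\le r$, at most $N_1$ of these centers violate condition 2.

Under conditions 1 and 2, we have $\langle D,\psi_{x,h_x}\rangle=b_x-a_x$. By (3.4), at most $C\Gamma$ further centers violate condition 3. Therefore
$$r-|X|\le C(K_0+\Gamma/\eta). \tag{4.5}$$

For $x\in X$, put $t_x=|a_x|\varrho_xh_x^{\nu-1}$ and $\theta_x=t_x/\sqrt\gamma$. Since $\nu<1$ and $c_x\ge\gamma$,
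$$\theta_x=(c_x/\gamma)^{1/2}(e_x/c_x)^{1/(2\nu)}\le(e_x/\gamma)^{1/(2\nu)}<1.$$
The second condition in (4.2), together with (4.4), now gives
$$M:=\sum_{x\in X}\theta_x^{p'}\le\sum_{x\in X}(e_x/\gamma)^{1+\beta}\le C\eta^\beta\Gamma,\qquad \sum_{x\in X}t_x^2\le\gamma M\le C\zeta^2E, \tag{4.6}$$
where $\zeta=\eta^{\beta/2}$. Let $S$ be the set from Lemma 4.3, and define
$$\Lambda'=\big(\Lambda^*\setminus\{y_x:x\in X\}\big)\cup X\cup S.$$
The two cardinality bounds follow from (4.5) and (4.6).

**Step 3: decomposition of the dipoles.** Fix $\varphi\in C_c^\infty(B(0,1/4))$ that is even, has integral $1$, and has vanishing moments of orders $1,\dots,d+2$. Put $\varphi_h=h^{-d}\varphi(\cdot/h)$. For $x\in X$, define
$$g_x=b_x(\xi_{y_x}-\xi_x),\qquad \tilde g_x=g_x*\varphi_{h_x},\qquad w_x=\psi_{x,h_x}g_x,\qquad m_x=g_x-\tilde g_x-w_x.$$
Let $g,\tilde g,w,m$ denote the corresponding sums over $X$.

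Write $g_x$ as an integral of translates of $\nabla\phi$ along the segment $[x,y_x]$. Then (3.1) yields
$$h_x^{-d}\int_{B(x,3h_x)}|g_x|\le Ct_xh_x^\nu,\qquad|\partial^\alpha g_x(z)|\le C_\alpha t_xh_x^{1-\nu}|z-x|^{2\nu-1-|\alpha|}\quad\big(|z-x|\ge\tfrac{h_x}2\big). \tag{4.7}$$
For $|z-x|\le2h_x$, these bounds give $|\partial^\alpha m_x(z)|\le C_\alpha t_xh_x^{\nu-|\alpha|}$. For $|z-x|>2h_x$, we have $m_x=g_x-g_x*\varphi_{h_x}$. There, Taylor's formula and the vanishing moments give the same bound with the extra factor $(h_x/|z-x|)^{d+2}$. By Lemma 3.2 and (4.6),
$$\|m\|\le C\zeta\sqrt E. \tag{4.8}$$

For $u\in\mathcal H$, the mean value theorem gives
$$|\langle u,\tilde g_x\rangle|=|b_x|\,\big|(u*\varphi_{h_x})(y_x)-(u*\varphi_{h_x})(x)\big|\le Ct_xh_x^{-\nu-d}\int_{B_x}|u|. \tag{4.9}$$
We apply Lemma 4.3 twice. First we take functions that vanish on $X\cup S$, with $A=0$. Then we take $u=R$, with $A=C\sqrt\gamma$ from (4.3). In view of (4.6), this gives
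$$\|Q_{X\cup S}\tilde g\|\le C\zeta\sqrt E,\qquad|\langle R,\tilde g\rangle|\le C\zeta E. \tag{4.10}$$

**Step 4: the error.** The model $G^*-g+P_{X\cup S}\tilde g$ belongs to $V_{\Lambda'}$, and it equals $G^*-w-m-Q_{X\cup S}\tilde g$. Hence
$$\sqrt{E(\Lambda')}\le\|G-G^*+w\|+C\zeta\sqrt E. \tag{4.11}$$
Since $G-G^*=R-D$,
$$\|G-G^*+w\|^2=E^*+2\langle R,w\rangle-2\langle D,w\rangle+\|w\|^2.$$
We estimate the last three terms. Note that $g_x(x)=-g_x(y_x)$ and $\|g_x\|^2=2b_xg_x(y_x)\le Ce_x$.

The only points of $\Lambda\cup\Lambda^*$ in $B_x$ are $x$ and $y_x$, and $w=g_x$ at both. Therefore
$$2\langle D,w\rangle=\sum_{x\in X}\Big(1+\frac{a_x}{b_x}\Big)\|g_x\|^2,\qquad\langle g,w\rangle=\sum_{x\in X}\|g_x\|^2.$$

By (4.7) and (4.9), $|\langle\tilde g_x,w\rangle|\le Ct_x^2$. Insert this and (4.8) into $\|w\|^2=\langle g-\tilde g-m,w\rangle$. We obtain first $\|w\|^2\le CE$, and then
$$\|w\|^2\le\sum_{x\in X}\|g_x\|^2+C\zeta E.$$

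Finally, replacing $x$ by $y_x$ is a $1$-exchange. Thus $\|R-(a_x/b_x)g_x\|^2\ge E-\Delta$, which implies
$$2\langle R,g_x\rangle\le\frac{a_x}{b_x}\|g_x\|^2+2\Delta.$$
Together with (4.8) and (4.10), this gives
$$2\langle R,w\rangle\le\sum_{x\in X}\frac{a_x}{b_x}\|g_x\|^2+2r\Delta+C\zeta E.$$

When we add the three contributions, the terms $\|g_x\|^2$ cancel. Hence $\|G-G^*+w\|^2\le E^*+2r\Delta+C\zeta E$. Squaring (4.11) and using $r\Delta\le E$ proves the lemma. ∎

### 4.4 Proof of Theorem 4.1

It suffices to treat small $\varepsilon$. Put $\eta=\varepsilon^{2/\beta}$ and $\delta=\varepsilon\eta$, and take $q$ from Lemma 4.5. Let $K_0=3C_0q$ and $\Gamma_0=K_0/\varepsilon^2$. The number $K\ge K_0$ is chosen to exceed the exchange sizes that occur below, all of which are polynomial in $1/\varepsilon$.

Write $E=E(\Lambda)$ and $\Delta=\Delta_K(\Lambda)$. Inequality (4.1) is immediate if $r\le K$ or $r\Delta\ge E$. Otherwise we are in the setting of Section 4.3. Let $|\Lambda^*|\le r$ and $E^*=E(\Lambda^*)\le E$. We show that
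$$E\le E^*+3r\Delta+C\varepsilon E. \tag{4.12}$$

*Case 1: $\Gamma<\Gamma_0$.* Apply Lemma 4.6 with a parameter $\eta'\le\eta$ for which $C(\eta')^\beta\Gamma_0<1$. Then $|\Lambda'|\le r$ and $|\Lambda'\setminus\Lambda|\le C(K_0+\Gamma_0/\eta')\le K$. Thus $E-\Delta\le E(\Lambda')$, and (4.12) follows.

*Case 2: $\Gamma\ge\Gamma_0$.* Apply Lemma 4.6 with $\eta$, and put $E'=E(\Lambda')$. Apply Lemma 4.4 with $k=3q$ to obtain $\Lambda_1\subset\Lambda$ with
$$|\Lambda_1|=r-3q,\qquad E\le E_1:=E(\Lambda_1)\le E+Cq\gamma.$$
Then $E_1+E'\le CE$ and $N:=|\Lambda_1\triangle\Lambda'|\le C\Gamma/\eta$. Moreover, for a constant $C_2\ge1$,
$$|\Lambda'|-|\Lambda_1|+\delta N\le C_2\varepsilon\Gamma.$$
Choose $L=\lceil C_2\varepsilon\Gamma/q\rceil$, so that $1/\varepsilon\le L\le2C_2\varepsilon\Gamma/q\le r$.

Lemma 4.5 provides a set $\Lambda_2$ with $|\Lambda_2|\le r$ and $|\Lambda_2\setminus\Lambda|\le q+Cq/(\varepsilon\eta)\le K$. Hence
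$$E-\Delta\le E(\Lambda_2)\le E+Cq\gamma+\frac1L\big(E'-E+C\varepsilon E\big).$$
Multiply by $L$ and use $q\gamma L\le2C_2\varepsilon E$. This gives $E\le E'+r\Delta+C\varepsilon E$, and (4.12) follows again.

For small $\varepsilon$, (4.12) implies $E\le(1+C\varepsilon)E^*+4r\Delta$. Taking the infimum over $\Lambda^*$ and rescaling $\varepsilon$ proves the theorem. ∎

## 5 Limits of exchange optimality

### 5.1 Matérn kernels at and above the threshold

We construct a ROM with one wasted center. A simultaneous motion of all the other centers could partly do its work, but a motion of $K$ of them cannot.

**Theorem 5.1 (Spurious ROMs for Matérn kernels).** *Let $d\ge2$, and assume one of the following:*

*(A) $\nu_d\le\nu\le1$.*

*(B) $\nu>1$ and $\nu+d/2>5/2$.*

*Then there is an $\varepsilon_0>0$ with the following property. For every $K$, there are an order $r$, a FOM of order $r+1$, and a $K$-exchange optimal set $\Lambda$ of $r$ centers with $E(\Lambda)>(1+\varepsilon_0)E_r^{\rm opt}$.*

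*Proof.* **Step 1: layers.** Write points as $(x,y)\in\mathbb R^{d-1}\times\mathbb R$. Put $j=1$ in case (A) and $j=2$ in case (B). In both cases $s>j+1/2$. For $i\le j$ and $f\in C_c^\infty(\mathbb R^{d-1})$, the trace theorem defines a *layer* $\ell_{i,f}\in\mathcal H$ by
$$\langle u,\ell_{i,f}\rangle=\int f(x)\,\partial_y^iu(x,0)\,dx.$$

Let $U$ be the closure of $\{y^j\chi:\chi\in C_c^\infty(\mathbb R^d)\}$ in $\mathcal H$. Then $U^\perp$ is the closed span of the layers with $i<j$. Indeed, the Fourier transform of a functional that annihilates $U$ is a polynomial of degree less than $j$ in $\omega_d$. The functional is therefore a sum of layers with densities in $H^{i+1/2-s}(\mathbb R^{d-1})$, and $C_c^\infty$ is dense in these spaces.

Choose $\ell=\ell_{j,f}$ with $f\ne0$. Then $P_U\ell$ is a nonzero continuous function, so it is nonzero at some point $z_0$ with last coordinate different from $0$. After scaling $f$, a multiple $F_0$ of $\xi_{z_0}$ satisfies $\|P_UF_0\|=\langle P_UF_0,\ell\rangle=1$.

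We have $\|P_U(F_0-\lambda\ell)\|^2=1-2\lambda+O(\lambda^2)$. Hence for every small $\lambda>0$ there are $f_i\in C_c^\infty$ with
$$\Big\|F_0-\lambda\ell-\sum_{i<j}\ell_{i,f_i}\Big\|^2\le1-\lambda. \tag{5.1}$$
Choose $L$ such that $f$ and the $f_i$ are supported in $\{|x|<L\}$. For small $h>0$ and large $M$, put $a=Mh^{-\nu}$ and
$$X=\big\{z_k=(hk,(-1)^{k_1}t):k\in\mathbb Z^{d-1},\ |hk|\le L\big\},\qquad F=F_0+a\sum_{z\in X}\xi_z.$$
Here $t=0$ in case (A), and $t=h^{\nu-3/4}$ in case (B). The symbol $z_0$ always denotes the center of $F_0$, which is not in $X$. Let $N=|X|$.

**Step 2: moving all centers.** We show that there is a $\theta<1$ such that $F$ is within distance $\theta$ of a model of order $N$. In case (A), this holds for fixed $M$ and all small $h$. In case (B), it holds for all small $h$ once $M$ is large in terms of $h$. For $\nu\ge1$, the number $\theta$ does not depend on $M$.

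*Case (A).* Move $z=(x,0)\in X$ to $z'=(x,\lambda f(x)h^{d-1}/a)$, and give it the coefficient $a+h^{d-1}f_0(x)$. Then $|z'-z|=o(h)$. The difference between $F$ and this model is
$$F_0-\sum_zg_z-h^{d-1}\sum_zf_0(x)\xi_{z'},\qquad g_z=a(\xi_{z'}-\xi_z).$$
The last sum is a Riemann sum and tends to $\ell_{0,f_0}$ in norm.

Put $\tilde g_z=g_z*\varphi_h$, with $\varphi$ as in Section 4.3. As functionals, the sums $\sum_z\tilde g_z$ are supported in a fixed compact set, and they converge to $\lambda\ell$ on smooth functions. For $3/2<s'<s$, they are bounded uniformly in $h$ by a multiple of
$$\sup_y\|\partial_yu(\cdot,y)\|_{L^2}\le C\|u\|_{H^{s'}}.$$
By Rellich's theorem, $\sum_z\tilde g_z\to\lambda\ell$ in $\mathcal H$.

It remains to consider $Z_h=\sum_z(g_z-\tilde g_z)$. Let $\nu'=\nu$ if $\nu<1$, and $\nu'=3/4$ if $\nu=1$. Each summand, viewed as a functional, is supported in $B(z,h/2)$ and annihilates polynomials of degree less than $s$. Lemma 3.1 and the embedding $H^s\subset C^{\nu'}$ give
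$$|\langle u,g_z-\tilde g_z\rangle|\le Ca\,|z'-z|^{\nu'}h^{\nu-\nu'}|u|_{B(z,h/2)}.$$
The balls are disjoint, so
$$\|Z_h\|^2\le C_f\,\lambda^{2\nu'}M^{2-2\nu'}h^{(2\nu'-1)(d-1)-2\nu'(1-\nu)}. \tag{5.2}$$
The exponent of $h$ is nonnegative by (3.2), and it is positive if $\nu=1$.

Moreover, $\langle u,Z_h\rangle=O(h)$ for smooth $u$, so $Z_h\to0$ weakly. The upper limit of the squared error is therefore at most
$$1-\lambda+C_f\lambda^{2\nu}M^{2-2\nu},$$
and the last term is absent if $\nu=1$. Since $2\nu>1$, a small $\lambda$ makes this less than $1$.

*Case (B).* Let $\dot\xi_z$ be the derivative of $\xi_z$ with respect to the last coordinate of $z$. As $a\to\infty$,
$$(a+c)\xi_{z+(0,v/a)}-a\xi_z\to c\,\xi_z+v\,\dot\xi_z.$$
It thus suffices to approximate the layers in (5.1) by combinations of $\xi_z$ and $\dot\xi_z$ with $z\in X$. Riemann sums do this for $i=0,1$. For $\ell=\ell_{2,f}$, we use
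$$\ell_h=t^{-1}h^{d-1}\sum_k(-1)^{k_1}f(hk)\,\dot\xi_{(hk,(-1)^{k_1}t)}.$$

Put $\check f(\omega')=\int f(x)e^{i\omega'\cdot x}dx$. By Poisson summation, the functional $\ell_h$ takes $e^{i\omega\cdot z}$ to
$$-\omega_d\,t^{-1}\sin(t\omega_d)\,\check f(\omega')+O\Big(t^{-1}|\omega_d|\sum_{n\in\mathbb Z^{d-1}\setminus\{0\}}|\check f(\omega'+\pi n/h)|\Big).$$
The relevant norm is that of $L^2((1+|\omega|^2)^{-s}d\omega)$. Since $s>5/2$, the first term tends to $-\omega_d^2\check f(\omega')$ by dominated convergence. This limit corresponds to $\ell$.

In the second term, the sum is uniformly bounded. Integrating in $\omega_d$ and using the rapid decay of $\check f$, we bound its squared norm by
$$C_ft^{-2}\sum_{n\ne0}|n/h|^{3-2s}\le C_ft^{-2}h^{2s-3}=C_fh^{d-3/2}.$$
The series converges because $\nu>1$. Hence $\ell_h\to\ell$.

**Step 3: moving $K$ centers.** Fix $\tau\in(\theta,1)$ and $u=y^j\chi$ with $\langle F_0,u\rangle>\tau\|u\|$. Put $u_t=u$ in case (A), and $u_t=(y^2-t^2)\chi$ in case (B). Then $u_t$ vanishes on $X$, and $u_t\to u$ as $h\to0$. Let $\mathcal B$ be a ball that contains $\operatorname{supp}\chi$ and the unit balls around the points of $X\cup\{z_0\}$.

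Given $K$, we choose $M$, $h$ and $\rho\in(0,h/8)$ so that the following statement holds.

(∗) *Suppose that $|\Lambda'\cap\mathcal B|\le N$, and that all but $K$ points of $X$ are within distance $\rho$ of $\Lambda'$. Then for each $G'\in V_{\Lambda'}$ there is a $v$ supported in $\mathcal B$ with $|\langle F-G',v\rangle|>\tau\|v\|$.*

Assume that no such $v$ exists for some $G'$. For $z\in X$, test with $\psi_{z,\varrho}$, where $\varrho=\min(h/2,\operatorname{dist}(z,\Lambda'))$. This gives $\varrho\le CM^{-1/\nu}h$.

For large $M$, each ball $B(z,h/2)$ therefore contains exactly one point $z'$ of $\Lambda'$, and $|z'-z|\le CM^{-1/\nu}h$. These points exhaust $\Lambda'\cap\mathcal B$. Let $b_z$ be the coefficient of $\xi_{z'}$ in $G'$. Testing with $\psi_{z,h/2}$ gives $|b_z|\le2a$.

For a unit vector $e$ parallel to $z'-z$, put
$$v_n(w)=\frac1n\sum_{i=1}^n(w\cdot e)\,\psi(4^iw).$$
Take $n=1$ if $\nu\ne1$. If $\nu=1$, then $\|hv_n((\cdot-z)/h)\|\le Cn^{-1/2}$, by Lemma 3.2 applied to the balls $B(z+4^{-i}he,4^{-i}h/2)$. Once $CM^{-1/\nu}\le4^{-n}/2$, testing with $hv_n((\cdot-z)/h)$ gives in all cases
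$$|b_z|\,|z'-z|\le Cn^{-1/2}h^{1-\nu}. \tag{5.3}$$

Now consider $\langle G',u_t\rangle=\sum_zb_zu_t(z')$. We first bound the contribution of the at most $K$ exceptional points.

- If $\nu<1$, it is at most $C_uKh^{1-\nu}$, which is small for small $h$. Here $M$ depends only on $d$ and $\nu$, so it can be fixed before Step 2.
- If $\nu=1$, it is at most $C_uKn^{-1/2}$. We choose $n$, then $M$, then $h$.
- In case (B), we take $M$ so large in terms of $h$ that $|z'-z|\le t$. Then $|u_t(z')|\le C_ut|z'-z|$, and (5.3) gives the bound $C_uKh^{1/4}$.

The other points contribute at most $C_uNa\rho$, and $\rho$ is chosen last. Thus $\langle G',u_t\rangle$ can be made as small as we wish. Since $\langle F,u_t\rangle=\langle F_0,u_t\rangle$, the function $v=u_t$ gives a contradiction. This proves (∗), with $\theta$ and $\tau$ independent of $K$.

**Step 4: the FOM.** Let $r=N+1$ and $G=F+\tau\xi_w$, where $w$ is a distant point. By Step 2, $E_r^{\rm opt}\le\theta^2$.

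As $|w|\to\infty$, the slice $\xi_w$ is within $o(1)$ of a function that vanishes on $\mathcal B$. Hence, uniformly over finite sets $\Lambda'\subset\mathcal B$,
$$E(\Lambda')=\|Q_{\Lambda'}F\|^2+\tau^2+o(1). \tag{5.4}$$
Let $\mathcal F$ be the compact family of sets obtained from $X\cup\{z_0\}$ by moving each point by at most $\rho$. Let $\Lambda$ minimize $E$ on $\mathcal F$. Then $\tau^2-o(1)\le E(\Lambda)\le\tau^2$.

Let $\Lambda'$ be a $K$-exchange of $\Lambda$ with $r$ elements. If $\Lambda'\not\subset\mathcal B$, then (∗) applies. Its test function is orthogonal to $\xi_w$, so $E(\Lambda')>\tau^2$.

If $\Lambda'\subset\mathcal B$ and $E(\Lambda')\le\tau^2$, then $\|Q_{\Lambda'}F\|=o(1)$ by (5.4). For large $|w|$, testing with $\psi_{z,\rho}$ shows that $\Lambda'$ meets $B(z,\rho)$ for every $z\in X\cup\{z_0\}$. Thus $\Lambda'\in\mathcal F$, and $E(\Lambda')\ge E(\Lambda)$.

Hence $\Lambda$ is $K$-exchange optimal, and any positive $\varepsilon_0<\tau^2/\theta^2-1$ works. ∎

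**Corollary 5.2 (The threshold).** *For $d\ge3$, exchanges certify optimality in the Matérn RKHS on $\mathbb R^d$ if and only if $\nu<\nu_d$. The same holds for $d=2$ and $\nu\notin(1,3/2]$. They certify optimality in every dimension if and only if $\nu\le1/2$.*

*Proof.* Combine Theorems 4.1 and 5.1, and recall that $\nu_d$ decreases strictly to $1/2$. ∎

### 5.2 Hardy and Gaussian kernels

For analytic kernels the failure is more severe. Consider a kernel
$$\xi(z,w)=\sum_{k\ge0}\alpha_k(z\bar w)^k,\qquad\alpha_k>0,$$
on a disc centered at $0$, or on $\mathbb C$. Assume that $\xi(x,x)\to\infty$ as $x>0$ tends to the boundary. This includes the Hardy, Bergman and Fock spaces.

**Theorem 5.3 (Spurious ROMs of arbitrary order).** *For such a kernel, let $r>K\ge1$ and $\eta>0$. There are a FOM with real centers and coefficients, and a $K$-exchange optimal set $\Lambda$ of $r$ real centers, such that*
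$$E(\Lambda)=1\qquad\text{and}\qquad E_{K+1}^{\rm opt}\le\eta^2.$$
*The same holds for the Gaussian kernel on $\mathbb R^d$.*

*Proof.* In this proof, constants depend only on $\xi$, $r$ and $K$. We use that $\mathcal H$ contains the polynomials, and that its norm dominates the maximum norm on a fixed disc $\mathcal D$ around $0$.

*Construction.* A Vandermonde system gives a real measure $\mu_1$ on $K$ nonzero real points with $\mu_1(z^k)=0$ for $r-K\le k\le r-2$, and $\mu_1(z^{r-1})=1$. Put
$$\mu(v)=M\delta^{1-r}\mu_1(v(\delta\,\cdot)).$$
Let $\Lambda$ consist of $r$ points in $(-t,t)$, and let $\pi$ be the monic polynomial with these zeros. We choose $M$ large, then $\delta$ small, then $t\le\delta$ small.

Define $F\in V_\Lambda$ by $\langle v,F\rangle=\mu(v\bmod\pi)$. On the support of $\mu$, we have $|v-(v\bmod\pi)|\le C\delta^r\|v\|$. Hence $F$ is within $CM\delta\le\eta/2$ of the model of order $K$ that represents $\mu$.

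The normalized slices $\xi_x/\|\xi_x\|$ tend weakly to $0$ at the boundary. Fix $2r$ real slices whose values and first derivatives on $\Lambda$ span $\mathbb R^{2r}$. This is possible because real slices span a dense subspace. Correct a distant normalized slice by a small combination of them, and normalize. We obtain a real model $R$ with $\|R\|=1$ that has double zeros on $\Lambda$ and is within $\eta/2$ of a model of order one.

For $G=F+R$, we then have $E(\Lambda)=1$ and $E^{\rm opt}_{K+1}\le\eta^2$.

*Exchange optimality.* Let $\Lambda'$ be a $K$-exchange with $r$ elements. Factor $\pi=\pi_0b_0$, with monic factors and $\deg b_0=K$, so that $\Lambda'$ is the zero set of $\pi_0b$ for a polynomial $b$ of degree $K$. Normalize $b$ so that
$$b=\beta b_0+e,\qquad\deg e<K,\qquad\max(|\beta|,\|e\|)=1.$$

For $\deg f<K$, the polynomial $\pi_0bf$ vanishes on $\Lambda'$ and has norm at most $C\|f\|$. Moreover,
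$$\langle\pi_0bf,F\rangle=\mu\big(\pi_0\cdot(ef\bmod b_0)\big).$$
As $t\to0$, this bilinear form in $(e,f)$ tends to $M$ times the coefficient of $z^{K-1}$ in $ef$. The limit is nondegenerate, so for small $t$ we have $\|Q_{\Lambda'}F\|\ge cM\|e\|$ with a constant $c>0$.

Next, $R'=P_{\Lambda\cup\Lambda'}R$ satisfies $\|R'\|\le C\|e\|$. This needs proof only for small $\|e\|$, in which case $|\beta|=1$ and the zeros of $b$ lie in $\frac12\mathcal D$. Write $R=\pi b_0u$, where $|u|\le C$ on $\mathcal D$. The polynomial $-\beta^{-1}\pi\cdot(eu\bmod b)$ agrees with $R$ on $\Lambda\cup\Lambda'$. By Hermite's integral formula, its norm is at most $C\|e\|$. Since $R'$ is the interpolant of least norm, the bound follows.

For large $M$, we thus have $\|Q_{\Lambda'}F\|\ge2\|R'\|$, and so
$$E(\Lambda')=\|Q_{\Lambda'}(F+R')\|^2+1-\|R'\|^2\ge1.$$

*The Gaussian kernel.* On $\mathbb R$, the Gaussian kernel is $e^{-\sigma x^2}e^{2\sigma xy}e^{-\sigma y^2}$. Rescaling slices does not change their spans, so the result for the Fock kernel applies. On $\mathbb R^d$, place the example on a line. The projector onto the closed span of the slices centered on this line maps every slice to a multiple of one of them. Hence centers off the line give no advantage. ∎

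## 6 MOR methods

Theorem 4.1 suggests the following iteration.

**Algorithm 6.1 (MOR by center exchanges).**

*Input:* a FOM $G$, an order $r$, an exchange size $K$, a tolerance $\tau$, and a number of steps $T$.

1. Choose any set $\Lambda$ of $r$ centers.
2. Repeat $T$ times: replace $\Lambda$ by a $K$-exchange with $r$ elements whose error is within $\tau$ of the infimum over all $K$-exchanges.
3. Return $P_\Lambda G$.

Let $\nu<\nu_d$, and take $K$ from Theorem 4.1. By (4.1), each step multiplies the excess $E(\Lambda)-(1+\varepsilon)E_r^{\rm opt}$ by at most $1-1/(4r)$ and adds at most $\tau$. From any starting set, we therefore obtain
$$E(\Lambda)\le(1+\varepsilon)E_r^{\rm opt}+e^{-T/(4r)}\|G\|^2+4r\tau. \tag{6.1}$$

**Theorem 6.2 (Approximation scheme for the Laplace kernel).** *Fix $d$ and $\varepsilon>0$, and let $\xi(x,y)=e^{-|x-y|}$ on $\mathbb R^d$. Suppose we are given a FOM $G$ of order $n$ with rational centers and coefficients, and an order $r<n$. Then a ROM $G_r$ of order at most $r$ with*
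$$\|G-G_r\|^2\le(1+\varepsilon)E_r^{\rm opt}$$
*can be computed deterministically in time polynomial in the bit length $b$ of the input.*

*Proof.* The coefficients of $G$ have $\ell^1$ norm at most $2^{O(b)}$. Any $r$ centers miss one of $n$ disjoint balls of radius $2^{-O(b)}$ around the centers of $G$. By (3.4), $E_r^{\rm opt}\ge2^{-O(b)}$.

In view of (6.1), applied with $\varepsilon/2$, it suffices to perform $O(rb)$ steps with $\tau=2^{-O(b)}$.

*Bounded models suffice.* We claim that every set $\Lambda$ of at most $r$ centers supports a model with squared error at most $E(\Lambda)+\tau/4$, whose centers and coefficients are bounded by $H=2^{\operatorname{poly}(b)}$.

Let $\zeta=2^{-C'b}$ with $C'$ large. Choose nested maximal $\zeta^i$-separated subsets of $\Lambda$ for $i=1,\dots,r+1$. Two consecutive ones coincide. This gives a $\delta$-separated set $\Lambda_1\subset\Lambda$, with $\delta\ge\zeta^r$, such that each point of $\Lambda$ is within $t=\zeta\delta$ of $\Lambda_1$.

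By (3.4), the coefficients of $P_{\Lambda_1}G$ have $\ell^1$ norm at most $C\sqrt{r/\delta}\,\|G\|$. Splitting the Fourier integral at $|\omega|=1/\delta$ gives
$$\|P_{\Lambda_1}G\|_{H^{s+1/4}}\le C\sqrt r\,\delta^{-1/4}\|G\|.$$
Hence $v=Q_{\Lambda_1}G$ satisfies $\|v\|_{H^{s+1/4}}\le2^{O(b)}\delta^{-1/4}$. This function vanishes on $\Lambda_1$, and $H^{s+1/4}\subset C^{3/4}$. By scaling,
$$\|\psi_{x,2t}\,v\|\le Ct^{1/4}\|v\|_{H^{s+1/4}}\qquad(x\in\Lambda_1).$$
Since $v-\sum_x\psi_{x,2t}v$ vanishes on $\Lambda$, we get
$$E(\Lambda_1)-E(\Lambda)=\|P_\Lambda v\|^2\le2^{O(b)}\zeta^{1/2}\le\tau/8.$$

To bound the centers, surround a ball containing the centers of $G$ by $r+1$ concentric shells of width $W$. One shell contains no point of $\Lambda_1$. Dropping all terms beyond it increases the squared error by at most $2^{\operatorname{poly}(b)}e^{-W}$. A polynomially large $W$ proves the claim.

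*One exchange step.* We may assume $K\le r$. Enumerate the polynomially many sets $I$ of $r-K$ retained centers. For each of them, we minimize
$$\Big\|Q_I\Big(G-\sum_{i=1}^Kw_i\xi_{y_i}\Big)\Big\|^2\qquad\text{over }|w_i|,|y_i|\le H. \tag{6.2}$$
By (3.1), rounding the $y_i$ to a fixed grid of mesh $2^{-\operatorname{poly}(b)}$ changes (6.2) by at most $\tau/4$. All iterates can thus be kept on this grid. By (3.4), their Gram matrices have inverses of norm at most $2^{\operatorname{poly}(b)}$.

The objective (6.2) is a polynomial of degree at most four in the $w_i$ and in polynomially many kernel values. Its coefficients are bounded by $2^{\operatorname{poly}(b)}$ and can be computed to any polynomial number of bits.

The function $t\mapsto e^{-\sqrt t}$ is analytic and bounded in the right half-plane. On $[0,\infty)$, it can therefore be approximated within $2^{-\operatorname{poly}(b)}$ by Taylor polynomials of polynomial degree on polynomially many dyadic intervals, and by constants near $0$ and $\infty$.

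This turns (6.2) into a piecewise polynomial problem in the fixed number $K(d+1)$ of variables, with pieces cut out by polynomially many quadrics. In a fixed number of variables, sign conditions can be enumerated and polynomial inequalities decided in polynomial time [3]. Bisection on the value and on the coordinates then solves (6.2) to the required accuracy. ∎

**Remark 6.3.** The degree of the polynomial running time is large, so Theorem 6.2 is a complexity result and not a practical implementation. Theorem 5.1 concerns exchange certificates only. It does not exclude other efficient algorithms above the threshold.

## 7 Conclusions

For Matérn kernels with $\nu<\nu_d$, exchanges of boundedly many centers certify that a ROM is nearly optimal for its order. For the Laplace kernel in fixed dimension, they also find such a ROM in polynomial time. In dimension at least three, the threshold is exact.

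This changes the role of smoothness in RKHS model reduction. The kernels covered by Theorem 4.1 are too rough for the Hermite conditions of [8], yet they admit a global guarantee. In the analytic companion space $H_2(\mathbb D)$, no bounded exchange size gives any guarantee.

The Matérn cases left undecided are $d=1$ with $\nu\ge1$, and $d=2$ with $1<\nu\le3/2$. It also remains open whether exchanges combined with a simultaneous relaxation of all centers give a guarantee above the threshold.

## A Appendix

### A.1 A splitting lemma

For a finitely supported function $\mu$ on $\mathbb R^d$, put $\xi_\mu=\sum_x\mu(x)\xi_x$. For a finite set $I$, put $\|\mu\|_I=\|Q_I\xi_\mu\|$.

The next lemma is a form of the screening effect [20] for arbitrary point sets. Its proof combines the spherical separator of [14] with an estimate for functions with scattered zeros, as in [16].

**Lemma A.1 (Splitting).** *For every $\delta\in(0,1)$ there is a positive integer $q\le C\delta^{-C}$ with the following property. Let $I$ and $T$ be finite, $N=|T|$, and let $\mu$ be supported in $T$. There are sets $T_1,\dots,T_P$ that cover $T$, and a decomposition $\mu=\sum_i\mu_i$ with $\mu_i$ supported in $T_i$, such that*
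$$|T_i|\le q,\qquad P\le\max(1,CN/q),\qquad\sum_i|T_i|\le(1+\delta)N,\qquad\sum_i\|\mu_i\|_I^2\le(1+\delta)\|\mu\|_I^2.$$

*Proof.* We first split a large set $T$ into two pieces.

*The separator.* Let $\overline B(x_0,\rho)$ be a smallest closed ball that contains at least $N/(2\cdot9^d)$ points of $T$. The ball $B=\overline B(x_0,2\rho)$ is covered by $9^d$ balls of radius $\rho/2$, so it contains at most $N/2$ points.

Put $M=\lceil N^{1/(2d+1)}\rceil$, $w=\rho/M$ and $h=w/M$. Some shell $\{\rho'<|z-x_0|\le\rho'+w\}$ with $\rho\le\rho'\le2\rho-w$ contains at most $N/M$ points. Choose a smooth function $0\le\chi\le1$ that equals $1$ inside this shell and $0$ outside it, with $|\partial^\alpha\chi|\le C_\alpha w^{-|\alpha|}$.

Let $S$ contain a scaled copy of $S_0$ in each grid cube of side $h$ that meets $B$. Then $|S|\le CM^{2d}$. Define
$$T'=\big(T\cap\overline B(x_0,\rho'+w)\big)\cup S,\qquad T''=\big(T\setminus\overline B(x_0,\rho')\big)\cup S.$$
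For large $N$ and a constant $c_*<1$, we have
$$|T'|,|T''|\le c_*N,\qquad|T'|+|T''|\le(1+C/M)N. \tag{A.1}$$

*A multiplier estimate.* Write $s=k+\theta$ with $k$ an integer and $0\le\theta<1$. Let $\vartheta=\theta$ if $\theta>0$, and $\vartheta=1$ otherwise. For $\varsigma=2\chi-1$, we claim that
$$\|\varsigma u\|\le(1+CM^{-\vartheta})\|u\|\qquad\text{if }u|_S=0. \tag{A.2}$$

Let $Ju$ be the vector of derivatives of $u$ of order at most $k$, with suitable constant weights. Then $\|u\|=\|Ju\|_\theta$, where
$$\|f\|_\theta^2=\|f\|_{L^2}^2+\iint|f(x)-f(y)|^2j(x-y)\,dx\,dy,\qquad0\le j(z)\le C|z|^{-d-2\theta}.$$
Here $j=0$ if $\theta=0$. For $\theta>0$, the formula follows from Plancherel's theorem and the identity
$$(1+|\omega|^2)^\theta-1=c_\theta\int_0^\infty\big(1-e^{-t|\omega|^2}\big)e^{-t}t^{-1-\theta}\,dt.$$

Put $h_1=\min(1,h)$. For $|\alpha|\le k$,
$$\|\partial^\alpha u\|_{L^2(B)}\le Ch_1^{s-|\alpha|}\|u\|.$$
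This is trivial for $h\ge1$, and it follows from (3.3) on each cube otherwise.

By Leibniz' rule, $J(\varsigma u)=\varsigma Ju+g$, where
$$\|g\|_{L^2}\le CM^{-1}h_1^\theta\|u\|,\qquad\|g\|_{H^1}\le CM^{-1}h_1^{\theta-1}\|u\|.$$
Interpolation gives $\|g\|_\theta\le CM^{-1}\|u\|$. Since $|\varsigma|\le1$, this proves (A.2) for $\theta=0$.

Let $\theta>0$. If $\varsigma(x)\ne\varsigma(y)$, then one of the two points, say $y$, lies in $B$. Use
$$(\varsigma f)(x)-(\varsigma f)(y)=\varsigma(x)\big(f(x)-f(y)\big)+\big(\varsigma(x)-\varsigma(y)\big)f(y)$$
together with $|\varsigma(x)-\varsigma(y)|\le C\min(1,|x-y|/w)$. This gives
$$\|\varsigma Ju\|_\theta\le\|u\|+Cw^{-\theta}\|Ju\|_{L^2(B)}\le(1+CM^{-\theta})\|u\|,$$
and (A.2) follows.

*The two pieces.* Choose $\mu'$, equal to $\chi\mu$ outside $S$, such that $Q_I\xi_{\mu'}=Q_{I\cup S}\xi_{\chi\mu}$. Put $\mu''=\mu-\mu'$. These functions are supported in $T'$ and $T''$, respectively, and
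$$Q_I\xi_{\mu'-\mu''}=Q_{I\cup S}\xi_{\varsigma\mu}-(Q_I-Q_{I\cup S})\xi_\mu.$$
The two terms on the right are orthogonal.

Multiplication by $\varsigma$ preserves the functions that vanish on $I\cup S$. Hence (A.2) and duality give $\|\varsigma\mu\|_{I\cup S}\le(1+CM^{-\vartheta})\|\mu\|_{I\cup S}$. It follows that $\|\mu'-\mu''\|_I\le(1+CM^{-\vartheta})\|\mu\|_I$. By the parallelogram law,
$$\|\mu'\|_I^2+\|\mu''\|_I^2\le(1+CN^{-\kappa})\|\mu\|_I^2,\qquad\kappa=\frac{\vartheta}{2d+1}. \tag{A.3}$$

*Recursion.* Repeat the construction until every set has at most $q$ points. Along each branch, the sizes decrease geometrically by (A.1). The products of the factors in (A.1) and (A.3) are therefore at most $1+Cq^{-\kappa}$, which is at most $1+\delta$ for a suitable $q\le C\delta^{-1/\kappa}$.

If $N>q$, each final set has more than $(1-c_*)q$ points, because together with its sibling it covers its parent. This gives the bound on $P$. ∎

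### A.2 Proof of Lemma 4.5

Let $I=\Lambda_1\cap\Lambda'$ and $T=\Lambda_1\triangle\Lambda'$. Let $a$ and $a'$ be the coefficient functions of $P_{\Lambda_1}G$ and $P_{\Lambda'}G$, restricted to $T$. Put $\mu=a'-a$ and $R_1=Q_{\Lambda_1}G=Q_I(G-\xi_a)$. Then
$$\|R_1-Q_I\xi_\mu\|^2=E',\qquad\|\mu\|_I^2\le2(E_1+E').$$

Apply Lemma A.1. Let $O_i$ consist of the points of $T_i\cap(\Lambda_1\setminus\Lambda')$ that lie in no other $T_j$. On $O_i$, we have $\mu_i=-a$, and all other pieces vanish.

Put $n_i=|T_i\setminus\Lambda_1|-|O_i|$, so that $|n_i|\le q$. Count each point with the number of sets $T_i$ that contain it. Since the $T_i$ cover $T$ with total excess at most $\delta N$,
$$\sum_in_i\le|\Lambda'\setminus\Lambda_1|-|\Lambda_1\setminus\Lambda'|+\delta N=|\Lambda'|-|\Lambda_1|+\delta N.$$

Add empty pieces until their number is a multiple of $L$. Sort the pieces by $n_i$, and divide them into consecutive blocks of length $L$. Choose one index from each block, uniformly and independently, and let $\mathcal J$ be the set of chosen indices. Put
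$$\Lambda_2=\Big(\Lambda_1\setminus\bigcup_{i\in\mathcal J}O_i\Big)\cup\bigcup_{i\in\mathcal J}(T_i\setminus\Lambda_1),\qquad\mu_{\mathcal J}=\sum_{i\in\mathcal J}\mu_i.$$

For every outcome, $|\Lambda_2\setminus\Lambda_1|\le q\lceil P/L\rceil\le q+CN/L$. Because the pieces are sorted, the oscillations of $n_i$ within the blocks add up to at most $2q$. Thus
$$|\Lambda_2|-|\Lambda_1|\le\sum_{i\in\mathcal J}n_i\le\frac1L\sum_in_i+2q.$$

The set $\Lambda_2$ contains $I$ and the support of $a+\mu_{\mathcal J}$, so $E(\Lambda_2)\le\|R_1-Q_I\xi_{\mu_{\mathcal J}}\|^2$. We have $\mathbb E\mu_{\mathcal J}=\mu/L$, and independence gives
$$\mathbb E\|\mu_{\mathcal J}\|_I^2\le\frac1{L^2}\|\mu\|_I^2+\frac1L\sum_i\|\mu_i\|_I^2.$$
Expanding the square, we obtain
$$\mathbb E\,E(\Lambda_2)\le E_1+\frac1L\Big(E'-E_1+\big(\delta+\tfrac1L\big)\|\mu\|_I^2\Big).$$
Some outcome satisfies this bound, which proves the lemma. ∎
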